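\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\wh}{\widehat}
\newcommand{\NG}{\mathcal{NG}}

\title{A sharp finite--sample consistency bound for transform--based
specification tests in stochastic frontier models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment generating function test for the normal/gamma stochastic frontier
model is known to be consistent if the errors have a finite moment generating
function and the parameter estimates converge to positive finite limits. We
replace this result by an inequality that holds for every sample and for all
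values of the estimates. With a data--driven tuning parameter, the normalized
statistic is at least $n\exp(-C/\delta_n^2)$, where $\delta_n$ is the Kolmogorov
distance between the residuals and the fitted law, and $C$ is free of the model
parameters. Consistency follows without either assumption. The exponent $2$ is
best possible, and the separation rate of the test is exactly $(\log n)^{-1/2}$.
A similar inequality holds for the stable/gamma test. That statistic diverges
under the null hypothesis too, and we obtain its one--sided stable limit law.
\end{abstract}

\noindent\textbf{Keywords:} Goodness--of--fit; Composed error; Empirical
transforms; Tauberian remainder; Separation rate

\section{Introduction}

In a stochastic frontier model (SFM), the log--output $Y$ of a firm is related to
a row vector $X\in\mathbb R^m$, whose first entry is one, by
\begin{equation}\label{SFM}
Y=X\beta+\varepsilon,\qquad \varepsilon=v-u .
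\end{equation}
Here $v$ is noise and $u\ge0$ is an independent inefficiency term. Efficiency
scores are computed from the laws postulated for $v$ and $u$, so these laws need
to be checked against the data.

Tests for this purpose were given by \citet{WAS}, \citet{CW} and \citet{MP}. The
work closest to ours is \citet{PMAT}, henceforth PMAT. They test the normal/gamma
SFM through a differential equation for the moment generating function (MGF), in
the manner of \citet{HME}, and the stable/gamma SFM through the corresponding
equation for the characteristic function (CF). Their main theorem states that the
MGF statistic diverges almost surely under an alternative, provided that (i) the
MGF of the errors is finite, and (ii) the estimates of the noise variance and of
the two gamma parameters have positive finite limits.

Conditions of this kind are customary. \citet{HV} assume (i) in testing for
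normality. \citet{BEK} prove consistency of a Laplace transform test under a
moment condition which makes the estimator converge, and the composite kernel
tests of \citet{Key} and \citet{BRB} are studied under regularity conditions on
the model and the estimator. For SFMs both conditions are restrictive. The first
excludes Student--$t$ and stable noise. The second fails for moment estimators
when the errors are symmetric or skewed in the wrong direction. Nearly degenerate
estimates do occur: one application in PMAT has an estimated gamma shape of
$1.8\times10^{-7}$.

Our main result, Theorem~\ref{th1}, is a lower bound for the PMAT statistic that
involves no probabilistic assumption and is explicit in the parameters. It
removes (i). If the tuning parameter is chosen from the data it also removes
(ii), which we show to be impossible for a fixed tuning parameter. Moreover it
turns consistency against fixed alternatives into a finite--sample power bound,
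with a separation rate that cannot be improved for this test.

The proof quantifies the fact that an MGF on an interval to one side of the
origin controls the distribution; see \citet{Curtiss} and \citet{MRS} for
qualitative continuity theorems. Its two tools, the maximum principle and Fourier
smoothing, are classical in Tauberian remainder theory \citep{Gan,Kor}. The
additional difficulty here is uniformity over a non--compact family, whose members
range from nearly normal laws to gamma laws spread over arbitrarily many scales.
We deal with it by rescaling separately at each point of the real line.

Section~\ref{sec2} gives the bound, its consequences for consistency and a
discussion of the weight function. Section~\ref{sec3} treats the bootstrap test
and the sharpness of the bound. The stable/gamma model is the subject of
Section~\ref{sec4}, and Section~\ref{sec5} concludes. The proofs are in
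\ref{ap1}--\ref{ap5}.

\section{The test for the normal/gamma SFM}\label{sec2}

\subsection{Test statistic and lower bound}

Write $\NG(\sigma_v^2,p,c)$ for the law of $v-u$ when
$v\sim\mathcal N(0,\sigma_v^2)$ and $u$ is gamma with shape $p$ and scale $c$. The
null hypothesis $\mathcal H_0$ says that \eqref{SFM} holds with errors of this
form, for some $\sigma_v^2,p,c>0$. In that case $\varepsilon/c$ has MGF
$e^{\lambda t^2/2}(1+t)^{-p}$, $t\geq0$, where $\lambda=\sigma_v^2/c^2$.

Given $(X_j,Y_j)$, $j=1,\dots,n$, let $\wh\beta\in\mathbb R^m$ and
$\wh\sigma_v^2,\wh p,\wh c\in(0,\infty)$ be arbitrary. Put
$\wh\lambda=\wh\sigma_v^2/\wh c^{\,2}$, $r_j=(Y_j-X_j\wh\beta)/\wh c$ and
$M_n(t)=n^{-1}\sum_j e^{tr_j}$. For a measurable weight $w>0$, the statistic of
PMAT is
\[
T_{n,w}=n\int_0^\infty D_n^2(t)w(t)\dd t,\qquad
D_n(t)=(1+t)M_n'(t)+[\wh p-\wh\lambda t(1+t)]M_n(t).
\]
It is denoted by $T_{n,\gamma}$ when $w(t)=e^{-\gamma t^2}$.

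Let $d_K$ denote Kolmogorov distance and $F_n$ the empirical law of the $r_j$.
Define
\[
\delta_n=d_K\big(F_n,\NG(\wh\lambda,\wh p,1)\big)\in(0,1],\qquad
\wh q=\max(\wh p-1,0),\qquad \wh d=(\wh\lambda+\wh q\,)^{1/2}.
\]

\begin{theorem}\label{th1}
There is an absolute constant $A$ such that, for every $n$, every sample, all
values of the estimates and every weight $w>0$,
\begin{equation}\label{gen}
T_{n,w}\ \ge\ n\,e^{-A/\delta_n^2}
\left(\int_0^{A/(\wh d\delta_n)}\frac{e^{2\wh qt}}{w(t)}\dd t\right)^{-1}.
\end{equation}
Moreover, for every $\gamma>0$,
\begin{equation}\label{gauss}
T_{n,\gamma}\ \ge\ n\,\wh d\,e^{-\wh q}\,
\exp\left\{-\frac{A\,(1+\gamma/\wh d^{\,2})}{\delta_n^2}\right\}.
\end{equation}
\end{theorem}

As the theorem is deterministic, $\gamma$ may depend on the data. Fix $\rho>0$ and
take $\gamma=\rho\wh d^{\,2}$. The parameters then disappear from the bound:
\begin{equation}\label{Sn}
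S_n:=\frac{e^{\wh q}}{\wh d}\;T_{n,\rho\wh d^{\,2}}\ \ge\
n\exp\left\{-\frac{A(1+\rho)}{\delta_n^2}\right\}.
\end{equation}
The closed formula for $T_{n,\gamma}$ in PMAT can be used to compute $S_n$.

\subsection{Consistency}

Because \eqref{SFM} has an intercept, the error laws compatible with
$\mathcal H_0$ form the family $\mathcal F$ of all translates of normal/gamma
laws. Let $\overline{\mathcal F}$ be obtained by also allowing $v=0$ or $u=0$, or
both. We use the following condition.
\begin{itemize}
\item[(C)] The errors in \eqref{SFM} are i.i.d.\ with an arbitrary law $F$, the
regressors are non--random with $\sup_n n^{-1}\sum_{j\le n}\|X_j\|<\infty$, and
the estimated slopes converge almost surely to the true slopes.
\end{itemize}
Random regressors that are independent of the errors are covered by
conditioning. In the location model $m=1$, condition (C) only says that the data
are i.i.d. For a joint law $P$ of $(X,Y)$ we also put
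\[
\delta(P)=\inf_{b\in\mathbb R^m}\ \inf_{H\in\mathcal F}\
d_K(\text{law of }Y-Xb,\ H).
\]
In the location model this is the distance $d_K(F,\mathcal F)$.

\begin{theorem}\label{th2}
\begin{itemize}
\item[(a)] If (C) holds and $F\notin\overline{\mathcal F}$, then
$\liminf S_n/n>0$ almost surely, however the intercept, $\sigma_v^2$, $p$ and $c$
are estimated.
\item[(b)] Under the same assumptions, let $w$ be fixed with $1/w$ locally
integrable on $[0,\infty)$. Then $\liminf T_{n,w}/n>0$ almost surely on the event
that $\wh p$ and $1/\wh d$ stay bounded.
\item[(c)] If (C) holds, $F\notin\mathcal F$, and
$(\wh\beta,\wh\sigma_v^2,\wh p,\wh c)$ converges almost surely in
$\mathbb R^m\times(0,\infty)^3$, then $\liminf T_{n,w}/n>0$ almost surely for every
$w>0$.
\item[(d)] Let the $(X_j,Y_j)$ be i.i.d.\ from any law $P$ with
$\delta(P)\ge\delta>0$. Then, for all estimators and all $n$,
\[
\Prob\big(S_n<n\,e^{-4A(1+\rho)/\delta^2}\big)\le8(n+1)^{m+1}e^{-n\delta^2/128}.
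\]
\end{itemize}
\end{theorem}

Part (c) is the theorem of PMAT without assumption (i), and part (a) dispenses
with both (i) and (ii). Part (d) does not even require the frontier to be linear.
Apart from point masses, the alternatives left out of (a) are the normal and the
shifted, reflected gamma laws. These are limits of null laws in total variation.
Hence no test whose size over $\mathcal H_0$ is at most $\zeta$ has power above
$\zeta$ against them.

\subsection{The choice of the weight function}

The estimator used in PMAT is corrected least squares (COLS). If $k_2,k_3,k_4$ are
the cumulants of the empirical law of the least squares residuals $e_j$, it is
given by
\begin{equation}\label{cols}
\wh c=-\frac{k_4}{3k_3},\qquad \wh p=\frac{k_4}{6\wh c^{\,4}},\qquad
\wh\sigma_v^2=k_2-\wh c^{\,2}\wh p,\qquad r_j=\frac{e_j}{\wh c}-\wh p .
\end{equation}
We call the solution admissible if the first three quantities are positive and
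finite. Otherwise any positive values may be substituted for them. The next
result shows that the term $\gamma/\wh d^{\,2}$ in \eqref{gauss} reflects a real
weakness of fixed weights.

\begin{proposition}\label{pr1}
In the location model, let $F$ be symmetric, with bounded support and positive
fourth cumulant. The COLS solution is admissible with probability tending to
$1/2$, and on that event $T_{n,\gamma}=O_P(1/n)$ for every fixed $\gamma>0$.
\end{proposition}

Thus for fixed $\gamma$ the divergence asserted in PMAT fails without (ii), even
for bounded errors. Against the same alternatives $S_n$ grows at least linearly
in $n$.

\section{The bootstrap test and its separation rate}\label{sec3}

Fix a nominal level $\zeta\in(0,1)$. Let $c_n^*$ be the $(1-\zeta)$--quantile of
$S_n$ when the data are drawn from the fitted model with the same regressors and
all parameters are re--estimated. We reject $\mathcal H_0$ if
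\begin{equation}\label{test}
S_n>\min(c_n^*,\sqrt n\,).
\end{equation}
The cap guards against degenerate fits. In the setting of the next theorem,
$c_n^*$ is eventually bounded whenever $(\wh\lambda,\wh p)$ stays in a compact
subset of $(0,\infty)^2$, so the cap then has no asymptotic effect.

By Theorem~\ref{th2}(a), under (C) the test \eqref{test} is consistent against
every $F\notin\overline{\mathcal F}$. By Theorem~\ref{th2}(d), its power tends to
one uniformly over all $P$ with
\begin{equation}\label{rate}
\delta(P)\ge3\sqrt{A(1+\rho)/\log n},
\end{equation}
since the lower bound for $S_n$ is then at least $n^{5/9}$.

\begin{theorem}\label{th3}
Let $\rho>2$ and use COLS. Suppose that the regressors are non--random, that
$n^{-1}\sum_j X_j^\top X_j$ has a non--singular limit, and that
$\sup_n n^{-1}\sum_{j\le n}\|X_j\|^4<\infty$.
\begin{itemize}
\item[(a)] At every point of $\mathcal H_0$, the rejection probability of
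\eqref{test} tends to $\zeta$.
\item[(b)] In the location model, for all $\lambda,p>0$ there are $a>0$ and laws
$G_n$ converging weakly to $\NG(\lambda,p,1)$ such that
$d_K(G_n,\mathcal F)\ge a/\sqrt{\log n}$ for large $n$, while under $G_n$ we have
$S_n=O_P(1)$ and the rejection probability tends to $\zeta$.
\end{itemize}
\end{theorem}

So the rate in \eqref{rate} is exact. Under $G_n$ we have
$\delta_n\ge a/(2\sqrt{\log n})$ with probability tending to one, and therefore
$\delta_n^{-2}$ in \eqref{gauss} and \eqref{Sn} cannot be replaced by any function
of smaller order as $\delta_n\to0$. The requirement $\rho>2$ is the counterpart of
the condition on the weight in \citet{HK} and \citet{HV}, whose Hilbert space
approach to the null limit we follow.

\section{The test for the stable/gamma SFM}\label{sec4}

\subsection{Test statistic and lower bound}

Now let $v$ have CF $e^{-\kappa^\alpha|t|^\alpha}$, with $1<\alpha\le2$ and
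$\kappa>0$. Then $\varepsilon/c$ has CF $e^{\psi}$, where
\[
\psi(t)=-\lambda|t|^\alpha-p\log(1+\ii t),\qquad\lambda=(\kappa/c)^\alpha .
\]
Let $\wh\Psi$ be any value of the parameter $\Psi=(\beta,\kappa,\alpha,p,c)$, let
$\wh\psi$ be the corresponding exponent, and let $\varphi_n$ be the empirical CF
of the $r_j$. The second statistic of PMAT is
\[
\mathcal T_{n,\gamma}=n\int_{-\infty}^\infty|\Delta_n(t)|^2e^{-\gamma t^2}\dd t,
\qquad\Delta_n(t)=(1+\ii t)\{\varphi_n'(t)-\wh\psi'(t)\varphi_n(t)\}.
\]
In this section $\delta_n$ is the Kolmogorov distance between $F_n$ and the law
with CF $e^{\wh\psi}$, and
\[
\wh d=\max\big(\wh\lambda^{1/\wh\alpha},\wh q^{\,1/2}\big),\qquad
\mathcal S_n=\mathcal T_{n,\rho\wh d^{\,2}}\big/\wh d .
\]

\begin{theorem}\label{th4}
For every sample, every $\wh\Psi$ and every $\gamma>0$,
\[
\mathcal T_{n,\gamma}\ \ge\ \frac{n\,\wh d\,\delta_n^3}{26}
\exp\left\{-\frac{64\gamma}{\wh d^{\,2}\delta_n^2}\right\}.
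\]
Consequently, under (C), $\liminf\mathcal S_n/n>0$ almost surely unless $F$ is a
weak limit of translates of stable/gamma laws.
\end{theorem}

\subsection{Parameter estimation and the null distribution}

Divergence under alternatives does not by itself make this test consistent,
because for $\alpha<2$ the statistic also diverges under the null hypothesis. To
study the critical values we impose the usual root--$n$ condition at a point
$\Psi$. It concerns only data generated by the null model.
\begin{itemize}
\item[(R)] The regressors are as in (C), and $\wh\Psi-\Psi_n=O_P(n^{-1/2})$
whenever the $n$th sample follows the stable/gamma SFM with parameter
$\Psi_n\to\Psi$.
\end{itemize}

\begin{theorem}\label{th5}
Assume (R), let the data follow the stable/gamma SFM with parameter
$\Psi_n\to\Psi$, and let $\wh\gamma\to\gamma>0$ in probability. Then
$\mathcal T_{n,\wh\gamma}/n\to0$ in probability. If $\alpha<2$, then
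\begin{equation}\label{stab}
n^{1-2/\alpha_n}\,\mathcal T_{n,\wh\gamma}\ \xrightarrow{\ \mathcal D\ }\
\sqrt{\frac\pi\gamma}\Big(1+\frac1{2\gamma}\Big)(C_\alpha\lambda)^{2/\alpha}
\sum_{i=1}^\infty\Gamma_i^{-2/\alpha},
\end{equation}
where $C_\alpha=(2/\pi)\Gamma(\alpha)\sin(\pi\alpha/2)$ and the $\Gamma_i$ are the
arrival times of a unit rate Poisson process.
\end{theorem}

The series in \eqref{stab} represents a one--sided stable law of index $\alpha/2$
\citep{LWZ}. This contrasts with the weighted chi--squared limit of \citet{MT},
whose statistic does not involve the derivative $\varphi_n'$.

Two conclusions follow. First, consider the bootstrap test of PMAT as it stands,
with fixed $\gamma$ and no cap. Let (C) hold with $F$ not a translate of a
stable/gamma law, and let $\wh\Psi$ converge almost surely to a point at which (R)
holds. The critical value is $o(n)$ by Theorem~\ref{th5}. The fitted laws and
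$F_n$ have different weak limits, so $\liminf\delta_n>0$. By Theorem~\ref{th4} the
test is consistent, with no moment condition on $F$.

Second, consider the test which rejects when $\mathcal S_n$ exceeds the smaller of
its bootstrap quantile and $n/\log n$. It is consistent against all alternatives
in Theorem~\ref{th4}, whether or not $\wh\Psi$ converges. At a null point with
$\alpha<2$ where (R) holds, its level tends to $\zeta$. Indeed, the limit law in
\eqref{stab} has a positive density on $(0,\infty)$, so the normalized quantiles
converge along every sequence $\Psi_n\to\Psi$. Also
$n^{2/\wh\alpha-2/\alpha}\to1$ in probability, and $n^{2/\alpha-1}=o(n/\log n)$.

\section{Conclusions}\label{sec5}

Both statistics of PMAT are bounded below, sample by sample, by explicit functions
of the Kolmogorov distance between the residuals and the fitted law. Once the
tuning parameter is tied to the fitted scale, neither heavy tails nor degenerate
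estimates of the error parameters can prevent divergence. For the normal/gamma
test the bound gives the exact separation rate.

The results have limits. The constant $A$ has not been optimized, and the caps on
the critical values are asymptotic devices whose effect in small samples we have
not examined. The level is not shown to be uniform up to the boundary of the
parameter space. For the stable/gamma test, (R) is assumed rather than verified
for maximum likelihood, and the level at $\alpha=2$ is not treated.

\appendix
\section*{Appendices}
\renewcommand{\thesection}{A.\arabic{section}}

\section{The lower bound for the MGF statistic}\label{ap1}

We write $M_G$ for the MGF of a law $G$.

\begin{lemma}\label{le1}
There is an absolute constant $B\ge24$ with the following property. Let $H$ have a
density $h$ such that, for some $\mu\in\mathbb R$ and $d>0$,
\begin{equation}\label{shape}
(d+|x-\mu|)\,h(x)\le2\quad(x\in\mathbb R),\qquad
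M_H(t)\le e^{\mu t+d^2t^2/2}\quad(t\ge0).
\end{equation}
Let $R\ge2$, and let $G$ be a probability law with
$|M_G(t)/M_H(t)-1|\le e^{-BR^2}$ for $0\le t\le R/d$. Then $d_K(G,H)\le B/R$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes absolute constants which do not depend on $B\ge24$.

\emph{Rescaling.} Fix $y\in\mathbb R$ and put $\ell=d+|y-\mu|$. Replace $G$ and $H$
by their images under $x\mapsto(x-y)/\ell$, keeping the notation. Since
$d+|x-\mu|\ge\ell/2$ for $|x-y|\le\ell/2$, and $\ell\ge d$, we now have
\[
h\le4\ \text{on }[-\tfrac12,\tfrac12],\qquad M_H(t)\le e^{t+t^2/2}\ \ (t\ge0),
\qquad |M_G/M_H-1|\le e^{-BR^2}\ \text{on }[0,R].
\]
It suffices to prove $|G(0,\infty)-H(0,\infty)|\le C/R$ and then take
$B=\max(24,C)$.

\emph{Continuation off the real axis.} The function
$f(z)=\frac13e^{-Rz}\{M_G(z)-M_H(z)\}$ is continuous on the strip
$0\le{\rm Re}\,z\le R$ and analytic in its interior. We have $t+t^2/2\le Rt$ on
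$[0,R]$ and $|M_G(z)|\le M_G({\rm Re}\,z)\le2M_H({\rm Re}\,z)$. Thus $|f|\le1$ on
the strip, and $|f|\le e^{-BR^2}$ on $[0,R]$. It follows that
\begin{equation}\label{harm}
\log|f(t+\ii\tau)|\le-BR^2\sin(\pi t/R)\,e^{-\pi\tau/R}
\end{equation}
on the boundary of the half--strip $0<t<R$, $\tau>0$. The left side is subharmonic
and bounded above, and the right side is harmonic and bounded. By the
Phragm\'en--Lindel\"of principle, \eqref{harm} holds inside the half--strip. Take
$t=1$ and use $\sin(\pi/R)\ge2/R$, $B>e^\pi$ and conjugate symmetry. This gives
$|f(1+\ii\tau)|\le e^{-2R}$ for $|\tau|\le R$, that is,
\[
|M_G(1+\ii\tau)-M_H(1+\ii\tau)|\le3e^{-R},\qquad|\tau|\le R .
\]
Let $\nu({\rm d}x)=e^x(G-H)({\rm d}x)$, a finite signed measure. By Fourier
inversion,
\begin{equation}\label{band}
\Big|\int g\dd\nu\Big|\le Re^{-R}\|g\|_1
\end{equation}
for every continuous integrable $g$ whose Fourier transform vanishes outside
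$[-R,R]$.

\emph{Smoothing.} Let $K$ be the probability density proportional to
$(\sin(x/4)/x)^4$. It has a finite second moment, and its Fourier transform
vanishes outside $[-1,1]$. Let $b=K*(1+|\cdot|)^{-2}$, so that $\|b\|_1=2$. The
ratio $(1+|x|)/(1+|x-s|)$ lies between $(1+|s|)^{-1}$ and $1+|s|$, and hence
\[
C^{-1}(1+|x|)^{-2}\le b(x)\le C(1+|x|)^{-2}.
\]
Put $J(x)=e^{-x}\mathbf 1\{x>0\}$ and $J_R(x)=\int J(x-s/R)K(s)\dd s$. From
$|J(x)-J(x-s/R)|\le|s|/R+\mathbf 1\{|s|\ge R|x|\}$ we get
\[
|J(x)-J_R(x)|\le C/R+Cb(Rx).
\]
Both $J_R$ and $b(R\,\cdot)$ may be used in \eqref{band}, and
$M_G(1)+M_H(1)\le3e^{3/2}$. Therefore
\begin{align*}
|G(0,\infty)-H(0,\infty)|=\Big|\int J\dd\nu\Big|
&\le Re^{-R}+\frac CR+C\int b(Rx)e^x(G+H)({\rm d}x)\\
&\le\frac CR+C\int b(Rx)e^xH({\rm d}x).
\end{align*}
In the last integral, the range $|x|\le1/2$ contributes at most $8e^{1/2}/R$, and
the range $|x|>1/2$ at most $CM_H(1)/R^2$.
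\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
We drop the hats and check \eqref{shape} for $H=\NG(\lambda,p,1)$, with $\mu=-q$
and $d^2=\lambda+q$. As $p\ge q$ and $\log(1+t)\ge t-t^2/2$,
\[
M_H(t)\le e^{\lambda t^2/2}(1+t)^{-q}\le e^{-qt+d^2t^2/2}.
\]
Let $\phi_\lambda$ be the $\mathcal N(0,\lambda)$ density and $g_p$ the gamma
density with shape $p$ and unit scale, so that
$h(x)=\int\phi_\lambda(x+u)g_p(u)\dd u$. For $q>0$, Stirling's lower bound gives
$\sup g_p=q^qe^{-q}/\Gamma(q+1)\le(2\pi q)^{-1/2}$. In all cases, then,
\[
h\le\{2\pi\max(\lambda,q)\}^{-1/2}\le\pi^{-1/2}/d .
\]
Since $g_p$ is unimodal with mode $q$, we have $|u-q|g_p(u)\le1$. Also
$|z|\phi_\lambda(z)\le(2\pi e)^{-1/2}$. Using $|x+q|\le|x+u|+|u-q|$ under the
integral, we obtain
\[
(d+|x+q|)h(x)\le\pi^{-1/2}+(2\pi e)^{-1/2}+1<2 .
\]

Now take $G=F_n$ and $R=2B/\delta_n$. The conclusion of Lemma~\ref{le1} fails, so
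$|M_n/M_H-1|>e^{-BR^2}$ somewhere on $[0,R/d]$. On the other hand
$M_n(0)/M_H(0)=1$, and
\[
\Big(\frac{M_n}{M_H}\Big)'(t)=\frac{D_n(t)}{(1+t)M_H(t)},\qquad
(1+t)M_H(t)\ge(1+t)^{-q}\ge e^{-qt}.
\]
The Cauchy--Schwarz inequality yields
\[
e^{-2BR^2}\le\frac{T_{n,w}}n\int_0^{R/d}\frac{e^{2qt}}{w(t)}\dd t .
\]
For $w(t)=e^{-\gamma t^2}$, the integral is at most
$d^{-1}\exp\{q+(2+\gamma/d^2)R^2\}$, because $R\le e^{R^2}$ and
$2qR/d\le2\sqrt qR\le q+R^2$. Both \eqref{gen} and \eqref{gauss} follow with
$A=8B^2(B+1)$.
\end{proof}

\section{Consistency of the normal/gamma test}\label{ap2}

\begin{proof}[Proof of Theorem~\ref{th2}]
(a), (b). We first show that every weak limit of laws in $\mathcal F$ belongs to
$\overline{\mathcal F}$. Suppose that $\mu_n+\sigma_nZ-c_nU_n$ converges in law,
where $Z$ is standard normal and $U_n$ is independent of $Z$ with density
$g_{p_n}$. The CFs have modulus at most $e^{-\sigma_n^2t^2/2}$, so $\sigma_n$ is
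bounded and $\mu_n-c_nU_n$ is tight. Along a subsequence, $\sigma_n$ converges,
$p_n\to p\in[0,\infty]$, and $\mu_n-c_nU_n$ has a limit law $L$. By convergence of
types, $L$ is degenerate or a shifted, reflected gamma law if $0<p<\infty$, and it
is degenerate or normal if $p=\infty$. If $p=0$, the moduli
$a_n(t)=(1+c_n^2t^2)^{-p_n/2}$ satisfy $2^{-p_n}a_n(t)\le a_n(2t)\le a_n(t)$. The
modulus of the CF of $L$ is then invariant under $t\mapsto2t$. By continuity at
zero it equals one, so $L$ is degenerate. This proves the claim.

Under (C), the residuals $Y_j-X_j\wh\beta$ differ from the errors by a common
shift plus terms whose mean absolute value tends to zero almost surely. After
removal of the shift, their empirical law thus converges weakly to $F$. By affine
invariance of $d_K$, this empirical law is at distance $\delta_n$ from a member of
$\mathcal F$. If $\delta_n\to0$ along a subsequence, then $F$ is a weak limit of
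laws in $\mathcal F$, which is excluded. Hence $\liminf\delta_n>0$ almost surely,
and we apply \eqref{Sn} and \eqref{gen}.

(c). Fix an outcome for which the estimates converge and $F_n$ converges weakly to
an increasing affine image $G$ of $F$. Let $H=\NG(\lambda,p,1)$ be the limit of the
fitted laws. Suppose that $T_{n,w}/n\to0$ along a subsequence. Along a further
subsequence, $D_n(t)\to0$ for almost every $t>0$. Weak convergence gives
$\liminf M_n(t)>0$, so $(\log M_n)'\to(\log M_H)'$ almost everywhere. By convexity,
$\log M_n(t)\le t(\log M_n)'(t)$. Thus $M_n(t)$ is bounded in $n$ for almost every
$t>0$, and hence for every $t>0$. Uniform integrability now shows that $M_G$ is
finite, and that $M_n\to M_G$ and $M_n'\to M_G'$ on $(0,\infty)$. Consequently
$(\log M_G)'=(\log M_H)'$, and $M_G(0+)=1$ gives $M_G=M_H$ on $[0,\infty)$. Letting
$R\to\infty$ in Lemma~\ref{le1} we find $G=H$, a contradiction.

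(d). The sets $\{(x,y):y-xb\le a\}$ form a class of Vapnik--Chervonenkis dimension
at most $m+1$, since $x$ contains the constant. Let $V_n$ be the largest deviation
of the empirical law from $P$ over this class. The Vapnik--Chervonenkis inequality
and Sauer's lemma \citep[Chapters 12 and 13]{DGL} give
$\Prob(V_n>\eta)\le8(n+1)^{m+1}e^{-n\eta^2/32}$. As $\delta_n\ge\delta-V_n$ for all
values of the estimates, it remains to take $\eta=\delta/2$ and use \eqref{Sn}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr1}]
Centre $F$ and let $s^2$ be its variance. Then $\sqrt n\,k_3$ is asymptotically
centred normal with variance $\E(\varepsilon^3-3s^2\varepsilon)^2$. This is
positive, since otherwise $\E\varepsilon^4=3s^4$. Also $k_2$ and $k_4$ have
positive limits. By \eqref{cols}, admissibility coincides with $k_3<0$ up to an
event of vanishing probability, and
\[
1/\wh c=O_P(n^{-1/2}),\quad\wh p=O_P(n^{-2}),\quad\wh\lambda=O_P(n^{-1}),\quad
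\max_j|r_j|=O_P(n^{-1/2}).
\]
The $r_j$ have mean $-\wh p$. When $\max_j|r_j|\le1$ we therefore have
$M_n(t)\le e^t$ and $|M_n'(t)|\le\wh p+te^t\max_jr_j^2$. Thus
$|D_n(t)|\le O_P(n^{-1})(1+t)^2e^t$ uniformly in $t\geq0$, which gives the
assertion.
\end{proof}

\section{Bootstrap level and sharpness}\label{ap3}

We prove Theorem~\ref{th3}. Fix $\lambda,p>0$, and let $H=\NG(\lambda,p,1)$ have
density $h$. Admissible COLS solutions are regression and scale equivariant, so
we may take $\beta=0$ and $c=1$.

\emph{The alternatives.} From $(x+u)^2\le2x^2+2u^2$ we get
$h\ge\eta\phi_{\lambda/2}$ for some $\eta>0$. For $\omega\geq1$, the function
\[
h(x)+\eta\,\phi_{\lambda/2}(x)\sin\omega x
\]
is therefore the density of a probability law $G^\omega$, and it is at most $2h$.
By the Riemann--Lebesgue lemma, $G^\omega\to H$ weakly as $\omega\to\infty$.
Moreover,
\begin{equation}\label{osc}
M_{G^\omega}(t)-M_H(t)=\eta\,e^{\lambda(t^2-\omega^2)/4}\sin(\lambda\omega t/2).
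\end{equation}
The intervals $I_i=(i\pi/\omega,(i+1)\pi/\omega]$, $i=0,1,2$, have masses
\[
G^\omega(I_i)=\omega^{-1}\{\pi h(0)+2(-1)^i\eta\,\phi_{\lambda/2}(0)+o(1)\}.
\]
Every $L\in\mathcal F$ is unimodal, because the convolution of a log--concave
density with a unimodal law is unimodal \citep{Ibr}. Hence
$L(I_1)\ge\min\{L(I_0),L(I_2)\}$, and so
$d_K(G^\omega,\mathcal F)\ge\{\eta\phi_{\lambda/2}(0)+o(1)\}/\omega$. We set
$G_n=G^{\omega_n}$ with $\omega_n=2\sqrt{(\log n)/\lambda}$. These laws are
separated from $\mathcal F$ as required, and $e^{-\lambda\omega_n^2/4}=1/n$.

\emph{A common limit law.} Let the errors $z_1,\dots,z_n$ be i.i.d., either from
$\NG(\lambda_n,p_n,1)$ with $(\lambda_n,p_n)\to(\lambda,p)$, or from $G_n$. In the
second case put $(\lambda_n,p_n)=(\lambda,p)$. We show that $S_n$ has the same
limit law in all these cases.

Let $q,d$ be the values of $\wh q,\wh d$ at $(\lambda,p)$. Then
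$\gamma:=\rho d^2>2\lambda$. Choose $\gamma_0\in(2\lambda,\gamma)$, let
$\mathbb H=L^2((0,\infty),e^{-\gamma_0t^2}{\rm d}t)$, and define
\[
\xi(x;\lambda,p)(t)=[(1+t)x+p-\lambda t(1+t)]e^{tx},
\]
so that $D_n=n^{-1}\sum_j\xi(r_j;\wh\lambda,\wh p)$. Completing the square in $t$
shows that $\xi$ and its partial derivatives of order at most two in
$(x,\lambda,p)$ have $\mathbb H$--norm bounded by a constant multiple of
\[
\Lambda(x)=(1+|x|)^4\exp\{\max(x,0)^2/(2\gamma_0)\},
\]
locally uniformly in $(\lambda,p)$. Since $\gamma_0>2\lambda$, the variables
$(1+|z_1|)^i\Lambda(z_1)^2$ are uniformly integrable for large $n$, for each fixed
$i$. In addition, $\|\E\xi(z_1;\lambda_n,p_n)\|=o(n^{-1/2})$, and the first four
moments of $z_1$ are those of $\NG(\lambda_n,p_n,1)$ up to $o(n^{-1/2})$. In the
first case these errors vanish. In the second they are $O(\omega_n^4/n)$ by
\eqref{osc}.

Write bars for sample means, and let $\tilde X_j$ be the non--constant part of
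$X_j-\bar X$. Then $e_j=z_j-\bar z-\tilde X_jb_n$, where the slope error $b_n$ is
$O_P(n^{-1/2})$. Because $\sum_j\tilde X_j=0$, we have
$n^{-1}\sum_j\tilde X_jz_j^i=O_P(n^{-1/2})$ for each $i$. The binomial formula then
gives
\[
n^{-1}\sum_je_j^i=n^{-1}\sum_j(z_j-\bar z)^i+O_P(1/n),\qquad i=2,3,4.
\]
Let $U_n=n^{-1/2}\sum_j(z_j^i-\E z_j^i)_{i=1}^4$. By \eqref{cols} and the delta
method, the COLS solution is admissible with probability tending to one, and
\[
\sqrt n\,\big(1/\wh c-1,\ \wh\lambda-\lambda_n,\ \wh p-p_n,\ \bar z/\wh c+\wh p\big)
\]
equals a linear function of $U_n$, determined by $(\lambda,p)$, plus $o_P(1)$.
Furthermore,
\[
r_j-z_j=(1/\wh c-1)z_j-(\bar z/\wh c+\wh p)-\tilde X_jb_n/\wh c .
\]
As $\max_j\|X_j\|=O(n^{1/4})$ and $\max_j|z_j|=o_P(n^{1/8})$, it follows that
$\max_j|r_j-z_j|(1+|z_j|)=o_P(1)$. With probability tending to one, $\Lambda$ is
thus at most $2\Lambda(z_j)$ between $z_j$ and $r_j$, for all $j$.

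Now expand $\xi(r_j;\wh\lambda,\wh p)$ to first order at $(z_j;\lambda_n,p_n)$. The
remainders contribute $O_P(n^{-1/2})$ to $\sqrt nD_n$. In the linear terms, the
sample averages of the derivatives may be replaced by their limiting expectations,
by Chebyshev's inequality in $\mathbb H$. The term containing $b_n$ disappears
because $\sum_j\tilde X_j=0$. We obtain
\[
\sqrt nD_n=n^{-1/2}\sum_j\{\xi(z_j;\lambda_n,p_n)-\E\xi(z_j;\lambda_n,p_n)\}
+\mathcal LU_n+o_P(1),
\]
where the linear map $\mathcal L:\mathbb R^4\to\mathbb H$ depends only on
$(\lambda,p)$.

Couple the $z_j$ with i.i.d.\ variables from $H$ by the quantile transform. By
uniform integrability, the centred summands converge in mean square to those for
$H$, so the two normalized sums differ by $o_P(1)$. The central limit theorem in
$\mathbb H$ gives $\sqrt nD_n\xrightarrow{\mathcal D}\mathcal Z$, a centred Gaussian
element whose law depends only on $(\lambda,p)$. It is non--degenerate, since
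$\|\xi(x;\lambda,p)\|$ grows faster than any polynomial as $x\to\infty$. Finally,
$e^{-(\rho\wh d^{\,2}-\gamma_0)t^2}\to e^{-(\gamma-\gamma_0)t^2}$ uniformly in $t$,
in probability. Hence
\[
S_n\xrightarrow{\ \mathcal D\ }\frac{e^q}d\int_0^\infty
\mathcal Z^2(t)e^{-\gamma t^2}\dd t .
\]

\emph{Conclusion.} The limit is a non--trivial weighted sum of independent
$\chi_1^2$ variables. Its distribution function is continuous and strictly
increasing on $(0,\infty)$. The null $(1-\zeta)$--quantiles of $S_n$ therefore
converge to that of the limit along every sequence
$(\lambda_n,p_n)\to(\lambda,p)$. Under both $H$ and $G_n$ we have
$(\wh\lambda,\wh p)\to(\lambda,p)$ in probability, so $c_n^*$ converges in
probability to this quantile. Parts (a) and (b) follow. \qed

\section{The lower bound for the CF statistic}\label{ap4}

We prove Theorem~\ref{th4}, dropping the hats. Put $\varphi=e^\psi$. We have
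$(\varphi_n/\varphi)'=\Delta_n/\{(1+\ii t)\varphi\}$, the function $|\varphi|$
decreases on $[0,\infty)$, and $|\Delta_n|$ is even. So for $t>0$,
\[
|\varphi_n(t)-\varphi(t)|\le\int_0^t|\Delta_n(s)|\dd s
\le\Big(\frac{t\,e^{\gamma t^2}\,\mathcal T_{n,\gamma}}{2n}\Big)^{1/2}.
\]
The stable component has density at most
$\Gamma(1+1/\alpha)/(\pi\lambda^{1/\alpha})\le1/(\pi\lambda^{1/\alpha})$. Together
with the bound for $g_p$ in \ref{ap1}, this shows that the fitted density $h$ is at
most $1/(\sqrt{2\pi}\,d)$. Esseen's smoothing inequality
\citep[Section XVI.3]{Feller} gives, for every $L>0$,
\[
\delta_n\le\frac2\pi\int_0^L\frac{|\varphi_n(t)-\varphi(t)|}t\dd t
+\frac{24\sup h}{\pi L}
\le\frac4\pi\Big(\frac{Le^{\gamma L^2}\mathcal T_{n,\gamma}}{2n}\Big)^{1/2}
+\frac4{dL}.
\]
With $L=8/(d\delta_n)$ this becomes
$\mathcal T_{n,\gamma}\ge(\pi^2/256)\,nd\delta_n^3e^{-\gamma L^2}$, and
$\pi^2/256>1/26$. For the second assertion, $\liminf\delta_n>0$ follows from (C)
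exactly as in \ref{ap2}. \qed

\section{The null distribution of the CF statistic}\label{ap5}

We prove Theorem~\ref{th5}. Quantities belonging to $\Psi_n$ carry the index $n$.
Put $z_j=\varepsilon_j/c_n$. The truncation inequality for CFs, applied to the
stable component, and Chebyshev's inequality for the gamma component give
\begin{equation}\label{tail}
\Prob(|z_1|>x)\le Cx^{-\alpha_n},\qquad x>0,
\end{equation}
with $C$ free of $n$. As $\alpha>1$, the variables $|z_1|$ are uniformly
integrable.

\emph{Removing the estimates.} Write $r_j=a(z_j+\eta_j)$, where
$a=c_n/\wh c=1+O_P(n^{-1/2})$ and $\eta_j=-X_j(\wh\beta-\beta_n)/c_n$. Let $\chi_n$
be the empirical CF of the $z_j+\eta_j$. Substituting $s=at$, we find
$\mathcal T_{n,\wh\gamma}=n\int|Q_n|^2W_n$, where
\[
Q_n(s)=\chi_n'(s)-a^{-1}\wh\psi'(s/a)\chi_n(s),\qquad
W_n(s)=a(1+s^2/a^2)e^{-\wh\gamma s^2/a^2}.
\]
With $W(s)=(1+s^2)e^{-\gamma s^2}$ and $W_0(s)=e^{-\gamma s^2/2}$, we have
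\begin{equation}\label{Wn}
\sup_s|W_n(s)-W(s)|/W_0(s)=o_P(1).
\end{equation}
By (R) and $\alpha>1$, we have
$|a^{-1}\wh\psi'(s/a)-\psi_n'(s)|\le O_P(n^{-1/2})(1+s^2)$ uniformly in $s$.
Replacing $x$ by $x+\eta$ changes $(\ii x-\psi_n'(s))e^{\ii sx}$ by at most
$C|\eta|(1+|x|)(1+s^2)$, and $n^{-1}\sum_j\|X_j\|(1+|z_j|)=O_P(1)$. Hence, in
$L^2(W_0)$,
\[
nQ_n(s)=\sum_j(\ii z_j-\psi_n'(s))e^{\ii sz_j}+O_P(\sqrt n).
\]
The summands have mean zero, and
$\psi_n'(s)\sum_j(e^{\ii sz_j}-\E e^{\ii sz_j})$ has norm $O_P(\sqrt n)$. With
$f_x(s)=xe^{\ii sx}$ we arrive at
\begin{equation}\label{red}
nQ_n=\ii\,\Sigma_n+O_P(\sqrt n),\qquad\Sigma_n=\sum_j(f_{z_j}-\E f_{z_j}).
\end{equation}
Truncating the $z_j$ at a large constant and using uniform integrability shows
that $\E\|\Sigma_n\|=o(n)$. This proves the first assertion.

\emph{The limit for $\alpha<2$.} Put $b_n=n^{1/\alpha_n}$, so that
$\sqrt n=o(b_n)$. The sums $b_n^{-1}\sum_j(z_j+p_n)$ converge in law to the
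distribution with CF $e^{-\lambda|t|^\alpha}$. By the convergence criterion for
null arrays \citep[Chapter 15]{Kal}, the measures
$\nu_n=n\Prob(z_1/b_n\in\cdot)$ converge, away from zero, to its L\'evy measure
$\nu$. This measure is symmetric, with $\nu\{|x|>y\}=C_\alpha\lambda y^{-\alpha}$.
The points $z_j/b_n$ thus converge, away from zero, to a Poisson process $\{x_i\}$
with intensity $\nu$, and we may take
$|x_i|=(C_\alpha\lambda/\Gamma_i)^{1/\alpha}$.

Let $V$ be $W$ or $W_0$. In $L^2(V)$ we have
$\langle f_x,f_y\rangle=xy\,\widetilde V(x-y)$, where the Fourier transform
$\widetilde V$ is bounded and vanishes at infinity. Fix $\epsilon\in(0,1)$ and split
$\Sigma_n/b_n$ into three parts.

The first is the centred sum of the terms
$b_n^{-1}f_{z_j}\mathbf 1\{|z_j|\le\epsilon b_n\}$. By \eqref{tail}, its expected
squared norm is at most
\[
Cnb_n^{-2}\,\E z_1^2\mathbf 1\{|z_1|\le\epsilon b_n\}\le C\epsilon^{2-\alpha_n}.
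\]

The second is the centring of the remaining terms. Its squared norm is
\[
\int_{|x|>\epsilon}\int_{|y|>\epsilon}
xy\,\widetilde V(b_n(x-y))\,\nu_n({\rm d}x)\,\nu_n({\rm d}y).
\]
By \eqref{tail} and $\alpha>1$, the measures $|x|\nu_n({\rm d}x)$ on
$\{|x|>\epsilon\}$ converge weakly to a finite measure without atoms. Since
$\widetilde V(b_n(x-y))\to0$ uniformly outside any strip around the diagonal, the
double integral tends to zero.

The third is $b_n^{-1}\sum_jf_{z_j}\mathbf 1\{|z_j|>\epsilon b_n\}$. It has
$O_P(1)$ terms, each of norm $O_P(1)$. The corresponding $z_j$ have mutual
distances tending to infinity in probability, because the points $x_i$ are
distinct. The cross products therefore vanish in the limit, and the squared norm
converges in law to $\widetilde V(0)\sum_ix_i^2\mathbf 1\{|x_i|>\epsilon\}$.

Letting $\epsilon\to0$, we obtain
\[
b_n^{-2}\|\Sigma_n\|^2_{L^2(V)}\xrightarrow{\ \mathcal D\ }
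\widetilde V(0)(C_\alpha\lambda)^{2/\alpha}\sum_i\Gamma_i^{-2/\alpha}.
\]
Now $n^{1-2/\alpha_n}\mathcal T_{n,\wh\gamma}=b_n^{-2}\int|nQ_n|^2W_n$. By
\eqref{Wn}, \eqref{red} and the case $V=W_0$, we may replace $W_n$ by $W$ and
$nQ_n$ by $\ii\Sigma_n$. As $\widetilde W(0)=\sqrt{\pi/\gamma}\,(1+1/(2\gamma))$,
the case $V=W$ gives \eqref{stab}. \qed

\end{document}
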